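# Spurious Peaks of General Entropy Reconstructions from One-Dimensional Fourier Data: The Exact Growth Exponent

Claude

*Autonomous unpublished manuscript*

*Abstract*—A function on the circle with values in $[1,B]$ is reconstructed from its Fourier coefficients of order at most $K$, by minimizing a projective (Bregman) distortion to a constant prior over nonnegative functions. It is shown that no such distortion is free of spurious peaks, however close $B>1$ is to one. To each distortion we attach an explicit function $\Psi$. If $\Psi$ is bounded, then for all large $K$ some object has no bounded solution of the Euler–Lagrange equation. Otherwise the worst-case peak height $H_K$ satisfies $\Psi(H_K)=K^{\beta+o(1)}$, where $\beta=1/2-\lambda/\pi$ and $\tan\lambda-\lambda=\pi/(B-1)$. The exponent is the same for every distortion, and a generic fixed object attains it along a subsequence. For the $m$th root distortion proposed by Jones and Byrne, the least $m$ that guarantees a strictly positive solution is $K^{2\beta+o(1)}$.

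## I. Introduction

WE STUDY how far a minimum distance reconstruction can rise above the function that produced the data. Jones and Byrne [1] proved that the smooth integral distortions obeying directed orthogonality, which they call projective, are the distances of Bregman type [2]

$$D(Q,P)=\int\big[J(Q)-J(P)-(Q-P)j(P)\big],\qquad j=J'. \tag{1}$$

The increasing function $j$ remains free, and they suggest using this freedom to improve on the classical methods. In their experiment with cosine data and a constant prior, Burg's maximum entropy method (MEM) shows spurious peaks and the choice $j(v)=v^{1/9}$ does not. We determine how much any choice of $j$ can gain in this respect. Our setting is that of their experiment: one dimension, trigonometric data, a constant prior, and uniform weighting.

For objects with values in $[1,B]$, Fourier partial sums overshoot by $O(\ln K)$ but may become negative. We find that each of the usual nonnegative methods overshoots by a power of $K$. The exponent is $2\beta$ for the MEM, $\beta$ for Shannon entropy, $18\beta/19$ for $v^{1/9}$, and $2\beta/3$ for nonnegative least squares. These are cases of one law, which needs no growth or scaling assumption on $j$ beyond what is required for solutions to exist.

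It has long been understood qualitatively that the nonlinearity $j^{-1}$ sharpens peaks [3]. Existence and duality are treated in [4], [5], and uniform convergence for sufficiently smooth objects in [6], [7]. The closest quantitative work concerns the MEM, whose output is $|\varphi_K|^{-2}$, with $\varphi_K$ the orthonormal polynomial of the object. Rakhmanov [8] showed that $\varphi_K$ can be unbounded for a weight bounded below, and the sharp order for that class is in [9]. For weights bounded on both sides, Denisov [10] gives upper and lower power bounds whose exponents do not match; see also [11]. Those results bound the reciprocal of the reconstruction, and they rely on the linear equations special to the MEM. Here the equations are nonlinear, $j$ is arbitrary, and we bound the peaks themselves.

Section II gives the definitions, and Section III the theorems and examples. Sections IV and V contain the upper bound and the matching construction.

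## II. Reconstructions, Contrast, and the Gauge of a Distortion

Functions are $2\pi$-periodic, and $\int$ without a differential denotes integration with respect to $dx/2\pi$ on $[-\pi,\pi]$. Let $\mathcal T_K$, $K\ge1$, be the space of real trigonometric polynomials of degree at most $K$. We call $Q$ *consistent* with $R$ if $\int Qv=\int Rv$ for all $v\in\mathcal T_K$.

Fix a contrast $B>1$, and let $\mathcal R_B$ be the set of measurable $R$ with $1\le R\le B$. Define $\lambda\in(0,\pi/2)$, $\beta$, and $\bar r$ by

$$\tan\lambda-\lambda=\frac{\pi}{B-1},\qquad \beta=\frac12-\frac\lambda\pi,\qquad \bar r=1+\frac{(B-1)\lambda}{\pi}. \tag{2}$$

As $B$ increases from $1$ to $\infty$, $\beta$ increases from $0$ to $1/2$.

A *generator* is a function $j\in C^1(0,\infty)$ with $j'>0$ and $j(1)=0$. The last condition is a normalization that does not affect (1). Let $\rho$ be the inverse of $j$, extended by zero to arguments at or below $j(0+)$. It is continuous on $(-\infty,j(\infty))$.

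*Definition:* A *reconstruction* of $R$ is a consistent function of the form

$$Q=\rho(p),\qquad p\in\mathcal T_K,\qquad \max p<j(\infty). \tag{3}$$

For $Q'\ge0$ we have $J(Q')\ge J(Q)+p(Q'-Q)$, with equality only where $Q'=Q$. A reconstruction is therefore the unique minimizer of $D(\cdot,P)$ among nonnegative consistent functions, for every constant prior $P$. The admissible solutions of [1] are bounded above and away from zero and satisfy the Euler–Lagrange equation [1, (3″)]. They are exactly the reconstructions with $\min p>j(0+)$. Even functions give the cosine problem on $[0,\pi]$.

*Definition:* The *gauge* of $j$ is the continuous increasing function

$$\Psi(H)=\int_1^H\sqrt{j(H)-j(v)}\,dv,\qquad H\ge1. \tag{4}$$

The gauge is unbounded whenever $j(\infty)=\infty$, in particular under Condition 4 of [1]. If $j(\infty)<\infty$ and $\Psi$ is unbounded, then for each $C>0$

$$\int\rho\big(j(\infty)-\tau-Cx^2\big)\to\infty\qquad(\tau\downarrow0). \tag{5}$$

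Indeed, integration over level sets bounds the limit below by a positive multiple of $\int_1^\infty\sqrt{j(\infty)-j(v)}\,dv\ge\sup\Psi$.

The following facts are of a standard kind; compare [5].

*Lemma 1:* The polynomial $p$ in (3) is unique and depends continuously on the data, wherever it exists. If $\Psi$ is unbounded, every $R\in\mathcal R_B$ has a reconstruction.

*Proof:* Consider the continuous map from the open set $\{p:j(0+)<\max p<j(\infty)\}$ to the data of $\rho(p)$. If $p_1,p_2$ have the same image, then $\int(\rho(p_1)-\rho(p_2))(p_1-p_2)=0$. Thus $\rho(p_1)=\rho(p_2)$, so $p_1=p_2$ on an arc and hence everywhere. By invariance of domain the inverse map is continuous.

For existence, let $J^*(s)=\int_0^s\rho(y)\,dy$ for $s\le j(\infty)$, and $J^*=\infty$ beyond. The function $J^*(s)-vs$ is bounded below for $v=1/2$ and for $v=B+1$, so $J^*(p)-Rp\ge|p|/2-C$. Hence the lower semicontinuous functional $\int[J^*(p)-Rp]$ has a minimizer in $\mathcal T_K$.

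If the minimizer reached $j(\infty)$ at $x_0$, it would be at least $j(\infty)-C(x-x_0)^2$. By (5), subtracting a small constant would lower the functional. So $\max p<j(\infty)$, and the vanishing of the first variation gives consistency. Q.E.D.

## III. The Growth Law for Spurious Peaks, with Examples

When $\Psi$ is unbounded, let $H_K$ and $N_K$ be the suprema of $\max Q$ and $\max|p|$ over the reconstructions of all $R\in\mathcal R_B$.

*Theorem 1:* Let $j$ be any generator and let $B>1$.

a) If $\Psi$ is bounded, then for all large $K$ some $R\in\mathcal R_B$ has no reconstruction.

b) If $\Psi$ is unbounded, then as $K\to\infty$,

$$\Psi(H_K)=K^{\beta+o(1)},\qquad N_K=K^{2\beta+o(1)}. \tag{6}$$

The same holds if only even objects are allowed.

c) If $\Psi$ is unbounded, there is a dense $G_\delta$ subset of $\mathcal R_B$, in the $L^1$ metric, on which the reconstructions $Q_K$ satisfy

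$$\limsup_{K\to\infty}\frac{\ln\Psi(\max Q_K)}{\ln K}=\beta.$$

We deduce the theorem from two propositions, proved in Sections IV and V.

*Proposition 1:* Let $2\beta<a<1$. Every reconstruction of every $R\in\mathcal R_B$ satisfies

$$\max|p|\le CK^{a},\qquad \Psi(\max Q)\le CK^{a/2},$$

where $C$ depends only on $B$, $a$, and $j$. If $|j(v)|\le C'(v^\ell+v^{-\ell})$ for some $\ell>0$, then $a=2\beta$ is also allowed, with $C$ depending only on $B$, $C'$, and $\ell$.

*Proposition 2:* Let $K$ run through an infinite set of integers. Let $j_K$ be generators with unbounded gauges $\Psi_K$, converging locally uniformly to an arbitrary generator $j$. Let $\mu$ be smooth, with $1<\mu<B$ and $\mu=\bar r$ near $0$. Let $0<\gamma<2\beta$ and $\epsilon>0$. Then for all large $K$ there is $R\in\mathcal R_B$ with $\int|R-\mu|\le\epsilon$ whose $j_K$-reconstruction satisfies

$$\Psi_K(\max Q)\ge K^{\gamma/2},\qquad \min p\le-K^\gamma. \tag{7}$$

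If $\mu$ is even, so is $R$.

*Proof of Theorem 1:* Part b) follows from the two propositions, with $j_K=j$ and $\mu\equiv\bar r$.

For c), consider the set of $R$ for which $\Psi(\max Q_K)>K^{\beta-1/i}$ for some $K\ge i$. It is open by Lemma 1. It is dense by Proposition 2, since the allowed functions $\mu$ are dense in $\mathcal R_B$. Intersect over $i=1,2,\dots$ and apply Baire's theorem. Proposition 1 gives the opposite inequality.

For a), suppose that for infinitely many $K$ every object has a reconstruction. The data vectors of $\mathcal R_B$ form a compact set. By Lemma 1, for each such $K$ the reconstructions have a common upper bound $h_K$, which we may take to be at least $K$. They are then also the reconstructions for $j_K(v)=j(v)+(v-h_K)_+^2$, and they satisfy $\Psi_K(\max Q)\le\sup\Psi$. This contradicts (7). Q.E.D.

*Example 1:* Let $j(v)=(v^\alpha-1)/\alpha$, read as $\ln v$ when $\alpha=0$. For $\alpha>-2$ we have $\Psi(H)\asymp H^{1+\alpha/2}$ as $H\to\infty$, so

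$$H_K=K^{2\beta/(2+\alpha)+o(1)}.$$

| Method | $\alpha$ | Exponent of $H_K$ | At $\beta=1/4$ ($B\approx15.6$) |
|---|---|---|---|
| MEM (Itakura–Saito) | $-1$ | $2\beta$ | $1/2$ |
| Shannon (Kullback) | $0$ | $\beta$ | $1/4$ |
| Ninth root, as in [1] | $1/9$ | $18\beta/19$ | $9/38$ |
| Nonnegative least squares | $1$ | $2\beta/3$ | $1/6$ |

For $\alpha=-2$ we have $\Psi(H)\asymp\ln H$, and $H_K=\exp(K^{\beta+o(1)})$. For $\alpha<-2$ the gauge is bounded.

*Example 2:* For $j(v)=e^{v-1}-1$ we obtain $H_K=(2\beta+o(1))\ln K$. In general $\Psi(H)^2\ge j(H)-j(2)$ for $H\ge2$, so (6) gives $j(H_K)\le K$ for large $K$. A steep enough generator thus makes $H_K$ grow more slowly than any prescribed sequence tending to infinity. No generator makes it bounded.

The generators $j_m(v)=m(v^{1/m}-1)$ give the distortions of [1, Example 4], up to a constant factor. Their admissible solutions are trigonometric polynomials of degree at most $mK$, which is the source of their computational advantage. We now find how large $m$ must be.

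*Theorem 2:* There is a constant $C_B$ such that, if $m>C_BK^{2\beta}$, every $R\in\mathcal R_B$ has an admissible solution for $j_m$. Conversely, let $0<\gamma<2\beta$. For all $K\ge K_0(B,\gamma)$ and all integers $1\le m\le K^\gamma$, some even $R\in\mathcal R_B$ has no admissible solution for $j_m$.

*Proof:* Admissibility means $\min p>-m$. Since $|j_m(v)|\le v+1/v$ for all $m\ge1$, the first assertion follows from Proposition 1.

If the second assertion failed, it would fail along a sequence of pairs $(K,m)$ with $K\to\infty$. We may assume that $m$ is constant or tends to infinity. In either case $j_m$ converges locally uniformly to a generator. Proposition 2 then gives an even object with $\min p\le-K^\gamma\le-m$, a contradiction. Q.E.D.

## IV. Consequences of Positivity and the Upper Bound

The plan is to bound a nonnegative polynomial $u$ in terms of $uQ$, using only the positivity and consistency of $Q$. We then choose $u$ close to $-p$. The product $uQ$ is comparatively small, because $Q$ is small where $p$ is very negative.

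In this section $n=K+1$, $R\in\mathcal R_B$, and $Q\ge0$ is consistent with $R$. Unless indicated otherwise, constants depend only on $B$ and the exponent $a$.

Let $\Lambda_\delta$ be the Poisson kernel at radius $e^{-\delta}$, so that $\Lambda_\delta(x)\asymp\delta/(\delta^2+x^2)$ for $|x|\le\pi$ and $\delta\le2\pi$. Write $\langle f\rangle_\delta=\Lambda_\delta*f$ and $f^*=\langle|f|\rangle_{1/n}$. For $0\le a<1$ define the Morrey norm

$$\|f\|_a=\sup_{x,\ 1/n\le\delta\le\pi}\ \delta^{a-1}\int_{|y-x|\le\delta}|f(y)|.$$

It is equivalent to the supremum of $\delta^a\langle|f|\rangle_\delta(x)$ over the same range. Convolution with a probability density does not increase it.

Fix a smooth even function $\chi$, equal to one on $[-1,1]$ and supported in $(-2,2)$. Put $V_n(x)=\sum_k\chi(k/n)e^{ikx}$.

*Lemma 2:* Let $v\in\mathcal T_n$. Then

$$|v(y)|+|v'(y)|/n\le Cv^*(x)\qquad(|x-y|\le2\pi/n), \tag{8}$$

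$$\int_IQ\le C/n\qquad(I\text{ an arc of length at most }2\pi/n), \tag{9}$$

$$\langle|v|Q\rangle_\delta\le C\langle|v|\rangle_\delta\qquad(1/n\le\delta\le\pi). \tag{10}$$

*Proof:* We have $v=V_n*v$ and $|V_n|+|V_n'|/n\le C\Lambda_{1/n}$, which gives (8). The Fejér kernel of degree $K$ is at least $cn$ on $|x|\le\pi/n$. Its convolution with $Q$ equals its convolution with $R$, which is at most $B$. This gives (9).

For (10), divide the circle into $n$ equal arcs. On each of them, any translate of $\Lambda_\delta$ varies by a bounded factor. Hence (8) and (9) bound the left side by $C\langle v^*\rangle_\delta=C\langle|v|\rangle_{\delta+1/n}\le C'\langle|v|\rangle_\delta$. Q.E.D.

Write $z=e^{ix}$ and $w=e^{iy}$. Let $\mathcal K(z,w)$ be the reproducing kernel of the algebraic polynomials of degree at most $K$ in $L^2(R)$, and put

$$Y_w(z)=(1-z\bar w)\mathcal K(z,w).$$

The exponent $\beta$ enters through the following linear estimate, which is proved in the Appendix.

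*Fundamental Lemma:* For $|w|=1$ and $1/n\le\delta\le\Delta\le\pi$,

$$\langle|Y_w|^2R\rangle_\delta\le C(\Delta/\delta)^{2\beta}\langle|Y_w|^2R\rangle_\Delta .$$

*Lemma 3:* If $u\in\mathcal T_K$ is nonnegative, $0\le a<1$, and $a\ne2\beta$, then

$$\|u\|_{\max(a,2\beta)}\le C\|uQ\|_a .$$

*Proof:* We first show that

$$\iint|Y_w(z)|^2\Lambda_\Delta(x)\Lambda_\Delta(y)R(x)R(y)\le2. \tag{11}$$

Let $r=e^{-\Delta}$ and $b(z)=(z-r)/(1-rz)$. Then $|b(z)-b(w)|^2=|z-w|^2\Lambda_\Delta(x)\Lambda_\Delta(y)$. If $\Pi$ is the projection in $L^2(R)$ with kernel $\mathcal K$, the left side of (11) is the squared Hilbert–Schmidt norm

$$\|b\Pi-\Pi b\|_{HS}^2=\|(1-\Pi)b\Pi\|_{HS}^2+\|(1-\Pi)\bar b\Pi\|_{HS}^2 .$$

Both operators on the right are contractions. They annihilate the polynomials of degree at most $K$ that vanish at $1/r$ and at $r$, respectively, so each has rank at most one. This proves (11).

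By the Fejér–Riesz theorem, $u=|\Phi|^2$ with $\Phi$ a polynomial of degree at most $K$. By rotation it suffices to estimate $\int_Iu$ for $I=[-\delta,\delta]$. Partition the circle into $E_0=\{|y|\le2\delta\}$ and the nonempty sets $E_k=\{2^k\delta<|y|\le2^{k+1}\delta\}$, $k\ge1$. By consistency, $\mathcal K$ is also the reproducing kernel in $L^2(Q)$. Hence

$$\Phi=\sum_k\Phi_k,\qquad \Phi_k(z)=\int_{E_k}\mathcal K(z,w)\Phi(w)Q(y).$$

Since $\Phi_0$ is an orthogonal projection in $L^2(Q)$,

$$\int|\Phi_0|^2\le\int|\Phi_0|^2R=\int|\Phi_0|^2Q\le\int_{E_0}uQ.$$

For $k\ge1$ put $\Delta=2^k\delta$. On $I\times E_k$ we have $|z-w|\ge c\Delta$, $\delta\Lambda_\delta(x)\ge c$, and $\Delta\Lambda_\Delta(y)\ge c$. Therefore

$$\int_I\int_{E_k}|\mathcal K|^2Q(y)\le C\frac\delta\Delta\iint|Y_w(z)|^2\Lambda_\delta(x)\Lambda_\Delta(y)Q(y)\le C\Big(\frac\delta\Delta\Big)^{1-2\beta}.$$

The last step uses (10) in $y$, then $R\ge1$, the Fundamental Lemma in $x$, and (11). By the Cauchy–Schwarz inequality we now have, for all $k\ge0$,

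$$\int_I|\Phi_k|^2\le C2^{-k(1-2\beta)}\int_{E_k}uQ\le C\delta^{1-a}2^{k(2\beta-a)}\|uQ\|_a .$$

Sum the square roots. The geometric sum is bounded if $a>2\beta$, and it is $O(\delta^{-(2\beta-a)/2})$ if $a<2\beta$. Q.E.D.

*Proof of Proposition 1:* Let $p_+$ and $p_-$ be the positive and negative parts of $p$, and let $p^\#(x)=\max_{|y-x|\le1/n}p_+(y)$. We claim that, for a constant $C_1\ge1$ and all $0<\epsilon\le1$,

$$p^\#\le\epsilon p^*+C_\epsilon,\qquad p_-Q\le\epsilon|p|+C_\epsilon,\qquad C_\epsilon=2j(C_1/\epsilon)+|j(\epsilon)|. \tag{12}$$

Suppose that $h=p^\#(x)>\epsilon p^*(x)$. By (8), $p\ge h/2$ on an arc of length $c\epsilon/n$. Then (9) gives $\rho(h/2)\le C_1/\epsilon$, which proves the first inequality. For the second, at each point either $Q\le\epsilon$ or $p>j(\epsilon)$.

Let $U$ be a fixed multiple of the Fejér mean of $p^\#$ of degree $K$. Since $p^\#\ge p_+(x)$ within distance $1/n$ of $x$, the multiple can be chosen so that $U\ge p_+$. Then $u=U-p$ is a nonnegative member of $\mathcal T_K$, with

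$$|p|\le u+U,\qquad uQ\le UQ+p_-Q.$$

By (10) and (12), for $1/n\le\delta\le\pi$ and $0<\epsilon\le1$,

$$\langle U\rangle_\delta+\langle uQ\rangle_\delta\le C\big(\epsilon\,\delta^{-a}\|p\|_a+C_\epsilon\big). \tag{13}$$

If $a>2\beta$, Lemma 3 gives $\|p\|_a\le C(\epsilon\|p\|_a+C_\epsilon)$. A small fixed $\epsilon$ then bounds $\|p\|_a$ independently of $K$ and $R$.

Suppose instead that $j$ satisfies the growth condition, so that $C_\epsilon\le C\epsilon^{-\ell}$, with constants now depending also on $C'$ and $\ell$. Use (13) with $a=2\beta$ and $\epsilon=\epsilon_0(\delta/\pi)^{2\beta/(1+\ell)}$. For $a'=2\beta\ell/(1+\ell)<2\beta$ this gives

$$\|U\|_{a'}+\|uQ\|_{a'}\le C\big(\epsilon_0\|p\|_{2\beta}+\epsilon_0^{-\ell}\big).$$

Lemma 3 and a small fixed $\epsilon_0$ now bound $\|p\|_{2\beta}$.

In both cases (8) gives $N:=\max|p|\le Cn^a$.

Finally, let $H=\max Q$. We may assume $H>1$. Bernstein's inequality gives $|p''|\le K^2N$. For $1\le v\le H$ we therefore have $Q\ge v$ within distance

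$$K^{-1}\sqrt{2(j(H)-j(v))/N}\le\sqrt2/K\le\pi/n$$

of a maximum point. Integrating in $v$ and using (9), we obtain $\Psi(H)\le C\sqrt N$. Q.E.D.

## V. Construction of Objects with the Highest Peaks

We build the reconstruction first and find the object afterward. The reconstruction is a comb of $K$ teeth, which become sharper toward $x=0$ while keeping nearly the same mass. Their sharpness is governed by fractional powers of $1-z$, a device also used for orthogonal polynomials in [9], [10].

### A. The Shape of One Tooth

For any generator and $s\ge0$, let $c(s)$ be the supremum of those $c<j(\infty)$ for which $\rho(c-s(1-\cos t))$ has mean at most $\bar r$. Put

$$q_s(t)=\rho\big(c(s)-s(1-\cos t)\big).$$

The mean is continuous in $c$ and strictly increasing where it is positive. If $\Psi$ is unbounded, (5) shows that $c(s)<j(\infty)$, so $q_s$ has mean $\bar r$. If $c(s)=j(\infty)$, we add to $q_s$ a point mass at $0$ that brings its total mass to $\bar r$. Let $q_\infty$ be the point mass $\bar r$ at $0$.

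*Lemma 4:* We have $c(0)=j(\bar r)$ and

$$c(s)-s(1-\cos t)\le j(\pi\bar r/t)\qquad(0<t\le\pi). \tag{14}$$

If $\Psi$ is unbounded, then

$$0\le c(s')-c(s)\le2(s'-s)\quad(s\le s'),\qquad \Psi(q_s(0))\ge(\bar r-1)\sqrt{2s}. \tag{15}$$

If generators $j_K$ converge locally uniformly to a generator $j$, and $s_K\to s\in[0,\infty]$, then the profiles $q_{s_K}$ for $j_K$ converge weakly to the profile $q_s$ for $j$.

*Proof:* The profile is even and nonincreasing in $|t|$, so $q_s(t)\le\pi\bar r/t$. This gives (14). The first part of (15) follows by comparing means.

Let $H=q_s(0)$ and $s>0$. Since $1-\cos t\ge2t^2/\pi^2$, the set $\{q_s>v\}$ has normalized measure at most $\sqrt{(j(H)-j(v))/(2s)}$. Thus $\bar r\le1+\Psi(H)/\sqrt{2s}$.

For the last assertion, note that $\rho_K\to\rho$ locally uniformly on $(-\infty,j(\infty))$. Suppose $s<\infty$. Comparison of means gives $\liminf c_K(s_K)\ge c(s)$. It also gives $\limsup c_K(s_K)\le c(s)$ when $c(s)<j(\infty)$. When $c(s)=j(\infty)$, that inequality follows from (14) for $j_K$, by letting first $K\to\infty$ and then $t\to0$. So the densities converge locally uniformly away from $0$.

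If $s=\infty$, apply (14) at $t/2$. It shows that the argument of $\rho_K$ at $t$ tends to $-\infty$, so the densities tend to zero away from $0$. In both cases the total mass is fixed, and weak convergence follows. Q.E.D.

In particular, $F(s)=\bar r^{-1}\int q_s\cos t$ is continuous on $[0,\infty]$, with $0\le F\le1$, $F(0)=0$, and $F(\infty)=1$.

The object will be made from the square wave $\sigma$, equal to $B$ for $|t|<\lambda$ and to $1$ for $\lambda\le|t|\le\pi$. By (2), its mean is $\bar r$ and its first Fourier coefficient is

$$\frac{(B-1)\sin\lambda}{\pi}=\kappa\bar r,\qquad \kappa=\cos\lambda=\sin\pi\beta. \tag{16}$$

### B. Proof of Proposition 2

Put $L=(\ln K)^2$. Since $\gamma$ may be increased slightly, it suffices to obtain (7) with a positive multiple of $(K/L)^\gamma$ in place of $K^\gamma$. Below, $F$ and $\rho$ belong to the limit $j$, while $c_K(s)$ and $q^K_s$ belong to $j_K$. Constants may depend on all fixed parameters, except that $C_0$ depends only on $B$ and $\chi$.

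*a) Choice of the amplitude.* Fix a small $\eta>0$. Choose $0<\delta\le\eta$ with $\mu=\bar r$ on $|x|\le3\delta$. Choose $s_*>0$ so that $F\le\eta$ on $[0,s_*]$, and so that $\rho(y)$ is defined and within $\eta$ of $v$ whenever $1\le v\le B$ and $|y-j(v)|\le3s_*$.

Take a real polynomial $\Gamma$ with $|\Gamma(s/(1+s))-F(s)|\le\eta$ for $s\ge0$. For $\operatorname{Re}w>0$, the numbers $w/(1+w)$ and $|w|/(1+|w|)$ differ by at most $|\arg w|$. Hence there is $\theta\in(0,\gamma)$ such that

$$|\Gamma(w/(1+w))-F(|w|)|\le2\eta\qquad(|\arg w|\le\theta\pi/2).$$

On the half-plane $\operatorname{Re}\zeta>1/2$ put

$$A=a\zeta^\theta+a'\zeta^\gamma,\qquad a,a'>0.$$

The two terms make an acute angle. So $|A|$ is at least the modulus of either term, and $|\arg A|\le\gamma\pi/2$. Choose first $a$ and then $a'$ so small that

$$|A|\le s_*\ \text{ for }|\zeta|\le1/\sin\delta,\qquad |F(|A|)-F(a|\zeta|^\theta)|\le\eta\ \text{ for all }\zeta.$$

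The second requirement holds for large $|\zeta|$ whatever $a'$ is, because both values lie in $[1-\eta,1]$. On the remaining bounded set it follows from uniform continuity.

Define

$$h=\cos\frac{\gamma\pi}2\left[\Gamma\Big(\frac{a\zeta^\theta}{1+a\zeta^\theta}\Big)-\Gamma\Big(\frac a{1+a}\Big)\right],\qquad \omega=F(|A|)e^{-i\arg A}-h.$$

Then $h$ is analytic, vanishes at $\zeta=1$, and is within $5\eta$ of $F(|A|)\cos(\gamma\pi/2)$. For $|\psi|\le\gamma\pi/2$ we have $|e^{i\psi}-\cos(\gamma\pi/2)|\le\sin(\gamma\pi/2)$. Consequently

$$|\omega|\le F(|A|)\sin(\gamma\pi/2)+5\eta. \tag{17}$$

Now substitute $\zeta=1/(1-rz)$, with $r=1-L/K$ and $z=e^{ix}$. For $\delta\le|x|\le\pi$ we have $|A|\le s_*$, and hence $|h|,|\omega|\le6\eta$.

*b) Construction of $p$.* The function $\sqrt A$ is analytic for $|z|<1/r$ and is $O(\sqrt K)$ on $|z|=r^{-1/2}$. Let $S$ be its Taylor polynomial of degree $K$. Since $r^{K/2}\le e^{-L/2}$, the error on the unit circle, together with its first two derivatives, decreases faster than any power of $K$. Put

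$$s(x)=|S|^2,\qquad t(x)=Kx-2\arg S,\qquad u=s(1-\cos t)=|S|^2-\operatorname{Re}(z^K\bar S^2).$$

Then $u\in\mathcal T_K$. With $d(x)=|x|+L/K$ we have $|\zeta|\asymp1/d$, and differentiation gives

$$s\asymp d^{-\gamma},\qquad |s'|\le Cs/d,\qquad |t'-K|\le C/d\le CK/L,\qquad |t''|\le C/d^2. \tag{18}$$

Thus $u$ has $K$ double zeros $x_k$ on the circle, given by $t(x_k)=2\pi k$, with $x_0=0$. These exhaust its zeros as a Laurent polynomial. Write $s_k=s(x_k)$ and $d_k=d(x_k)$. We have the partial fraction expansion

$$\frac1u=\sum_ke_k,\qquad e_k(x)=\frac{\alpha_k}{4\sin^2((x-x_k)/2)}+\frac{\alpha_k'}2\cot\frac{x-x_k}2,$$

where $\alpha_k=2/(s\,t'^2)$ and $\alpha_k'=-\alpha_k(s'/s+t''/t')$, evaluated at $x_k$. Indeed, the difference of the two sides is a rational function of $z$ without poles, and its values at $0$ and $\infty$ are opposite.

Each $ue_k$ belongs to $\mathcal T_K$. In the manner of Hermite–Fejér interpolation, set

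$$p=-u+\sum_kv_k\,ue_k,\qquad v_k=c_K(s_k)+j(\mu(x_k))-j(\bar r).$$

On the *cell* $I_l=\{x:|t(x)-2\pi l|\le\pi\}$ we write this as

$$p=v_l-u\Big[1-\sum_{k\ne l}(v_k-v_l)e_k\Big].$$

Let $\nu\ge1$ be the cyclic distance between $k$ and $l$. By (18), on $I_l$,

$$|e_k|\le\frac C{s_k}\Big(\frac1{\nu^2}+\frac1{\nu Kd_k}\Big).$$

By (15), $|v_k-v_l|\le2|s_k-s_l|+C\nu/K$. It follows that

$$|v_k-v_l|\le Cs_k\min\{(\nu/L)^\gamma,\ Kd_k/L\}.$$

For the first bound, use $|s'|/s\le CK/L$ when $\nu\le L$, and $s_l/s_k\le C(1+\nu/L)^\gamma$ otherwise; also $s$ is bounded below. For the second, use $\max s\le Cs_k(Kd_k/L)^\gamma$ and $Kd_k/L\ge1$.

The sum in brackets is therefore at most

$$C\sum_{\nu\le K}\Big(L^{-\gamma}\nu^{\gamma-2}+\frac1{\nu L}\Big)=O\big(L^{-\gamma}+(\ln K)/L\big)=o(1)$$

in absolute value. So, uniformly in $l$,

$$p=v_l-(1+o(1))\,s_l(1-\cos t)\qquad\text{on }I_l. \tag{19}$$

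*c) The function $Q=\rho_K(p)$.* For large $K$ every cell lies in $\{|x|\ge\delta\}$ or in $\{|x|\le3\delta\}$.

On cells of the first kind, (15) and (19) give $|p-j(\mu)|\le3s_*$. Hence for large $K$ we have $p<j_K(\infty)$ there, and

$$|Q-\mu|\le2\eta. \tag{20}$$

On cells of the second kind, $p\le v_l=c_K(s_l)<j_K(\infty)$. We claim that, uniformly over these cells,

$$\int_{I_l}|Q-q^K_{s_l}(t)|\,dt\to0. \tag{21}$$

Write $q=q^K_{s_l}$, reduce $t$ to $[-\pi,\pi]$, and fix $\tau\in(1,3/2)$. For large $K$ and $|t|\le\pi/\tau$, (19) places both $Q$ and $q(t)$ between $q(\tau t)$ and $q(t/\tau)$. The integrals of these two bounds differ by at most $2\pi\bar r(\tau-1/\tau)$. On the rest of the cell, both $Q$ and $q$ are at most $q(\pi/2)\le2\bar r$. Letting $\tau\downarrow1$ proves (21).

At the origin, $Q(0)=q^K_{s_0}(0)$ and $s_0\asymp(K/L)^\gamma$. By (15), $\Psi_K(\max Q)\ge(\bar r-1)\sqrt{2s_0}$. By (14) at $t=\pi/2$, we have $v_0\le s_0+O(1)$. Then (19) at an endpoint of $I_0$ gives $\min p\le-s_0/2$. These are the required bounds. It remains to find an object in $\mathcal R_B$ with the data of $Q$.

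*d) The object.* Put

$$\bar R=\mu+\frac{|\omega|}\kappa\big[\sigma(Kx+\arg\omega)-\bar r\big],$$

$$E=V_K*(Q-\bar R)-2\bar r\operatorname{Re}(he^{iKx}),\qquad R=\bar R+E.$$

The function $h$ is analytic in the closed unit disk and vanishes at $z=0$, so $he^{iKx}$ has only frequencies above $K$. Convolution with $V_K$ preserves the coefficients of order at most $K$. Therefore $Q$ is exactly consistent with $R$.

We claim that

$$\limsup_{K\to\infty}\max|E|\le C_0\eta. \tag{22}$$

Let $\check\chi$ be the inverse Fourier transform of $\chi$, so that $V_K*f(x)=\int_{\mathbb R}\check\chi(y)f(x+y/K)\,dy$. The function $\check\chi$ decreases rapidly. By (20) and (21), the functions $y\mapsto Q(x+y/K)$ have uniformly bounded integrals over unit intervals. Hence the contribution of large $|y|$ is uniformly small.

It suffices to bound $E(y_K)$ along a subsequence of any given sequence of points $y_K\in[-\pi,\pi]$. If $|y_K|\ge2\delta$, the bound follows from (20) and $|h|,|\omega|\le6\eta$.

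If $|y_K|\le2\delta$, pass to a subsequence along which the values at $y_K$ of $s$, $Kx$ modulo $2\pi$, $\arg A$, and $h$ converge. Call the limits $s_\infty\in[0,\infty]$, $\phi$, $\psi$, and $h_\infty$, and put $\omega_\infty=F(s_\infty)e^{-i\psi}-h_\infty$. Over distances $O(1/K)$, the functions $\ln s$, $\arg A$, and $h$ vary by $O(1/L)$. By (21) and Lemma 4 we have the weak limits

$$Q(y_K+y/K)\to q_{s_\infty}(\phi-\psi+y),$$

$$\bar R(y_K+y/K)\to\bar r+\frac{|\omega_\infty|}\kappa\big[\sigma(\phi+\arg\omega_\infty+y)-\bar r\big].$$

Both limits are $2\pi$-periodic, and integration against $\check\chi$ retains only their harmonics $0$ and $\pm1$. By (16), $V_K*(Q-\bar R)(y_K)$ tends to

$$2\bar rF(s_\infty)\cos(\phi-\psi)-2\bar r\operatorname{Re}(\omega_\infty e^{i\phi})=2\bar r\operatorname{Re}(h_\infty e^{i\phi}).$$

Thus $E(y_K)\to0$, and (22) is proved.

Since $\gamma<2\beta$, we have $\sin(\gamma\pi/2)<\kappa$. By (17), for small $\eta$ the ratio $|\omega|/\kappa$ stays below a fixed number less than one. Where $\mu\ne\bar r$, we have $|\bar R-\mu|\le C_0\eta$. So for small $\eta$ the values of $\bar R$ lie in a compact subinterval of $(1,B)$ that does not depend on $\eta$.

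By (22), $R\in\mathcal R_B$ once $\eta$ is small and $K$ is large. Moreover $\int|R-\mu|\le C_0(\eta+\delta)\le\epsilon$ for small $\eta$. Finally, $A$, $h$, and $S$ have real Taylor coefficients, so $p$, $\bar R$, and $E$ are even when $\mu$ is. Q.E.D.

## VI. Summary

For one-dimensional Fourier data, a constant prior, and objects of contrast $B$, the choice of projective distortion does not change the worst-case growth exponent $2\beta$ of the multiplier polynomial, provided solutions always exist. It changes only the gauge $\Psi$ that converts this growth into peak height. The $m$th root distortions of [1] have less than half the peak exponent of the MEM, but they guarantee strictly positive solutions only when $m$ reaches $K^{2\beta+o(1)}$. Steeper generators slow the growth of peaks as much as desired and never stop it.

Our lower bounds determine exponents and leave a factor $K^{o(1)}$ open. We have not treated nonconstant priors or higher dimensions.

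## Appendix
## Proof of the Fundamental Lemma

We bound the argument of an analytic function by a superharmonic majorant, following the method that Pichorides [12] used for conjugate functions. Throughout, $\arg$ is the principal value.

*a) The majorant.* We construct a bounded continuous function $W$ on $\{\operatorname{Re}w\le B\}$ that is superharmonic in the interior, harmonic near $0$, and satisfies

$$W(0)=\pi\beta,\qquad W(w)\ge\arg w\quad(1\le\operatorname{Re}w\le B). \tag{A1}$$

Put $b=(B-1)/\pi$, $\tau=\tan\lambda$, and $\xi_0=1+i\tau$. On the upper half-plane define

$$M_0(\xi)=ib\big[(\xi-\log\xi)-(\xi_0-\log\xi_0)\big].$$

By (2), $\operatorname{Re}M_0=1+b(\arg\xi-\operatorname{Im}\xi)$. The Schwarz–Christoffel map $\xi-\log\xi$ takes the upper half-plane conformally onto $\{\operatorname{Im}w>-\pi\}\setminus[1,\infty)$. Hence $M_0$ maps it conformally onto $\{\operatorname{Re}w<B\}$ with an upward ray of the line $\operatorname{Re}w=1$ removed. The negative axis goes to the line $\operatorname{Re}w=B$, the positive axis covers the slit twice, and $\xi=1$ gives the tip.

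The function

$$G_0(\xi)=\frac{M_0(\xi)}{(\xi-1)^2+\tau^2}$$

is analytic, since $M_0(\xi_0)=0$. It has a logarithmic singularity at $0$ and is $O(1/|\xi|)$ at infinity, so it belongs to the Hardy class $H^2$. Its real part is positive on the boundary, and hence inside.

Set $W(M_0(\xi))=\arg G_0(\xi)$. Then $|W|\le\pi/2$, and $W$ extends continuously, with the value $\arg w$, to the slit and to the line $\operatorname{Re}w=B$. Since $G_0(\xi_0)=ib/(2\xi_0)$, we have $W(0)=\pi/2-\lambda=\pi\beta$.

Where $\operatorname{Re}w>0$,

$$W(w)-\arg w=-\arg\big((\xi-1)^2+\tau^2\big). \tag{A2}$$

Suppose $\operatorname{Re}M_0(\xi)\ge1$, and let $\vartheta=\arg\xi$. Then $\operatorname{Im}\xi\le\vartheta$, so $\operatorname{Re}\xi\le\max(0,\vartheta\cot\vartheta)<1$. Thus $(\xi-1)^2$ has negative imaginary part, and (A2) is positive. This proves (A1).

It remains to check superharmonicity on the slit. A point of the slit other than the tip has preimages $\xi_1<1<\xi_2$ with $\xi_1-\ln\xi_1=\xi_2-\ln\xi_2$. Their logarithmic mean is one, so $\xi_1\xi_2<1$. We have $|M_0'(\xi)|=b|\xi-1|/\xi$ on the positive axis. The two normal derivatives of (A2), directed away from the slit, therefore have sum

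$$\frac2b\big[g(\xi_1)-g(\xi_2)\big],\qquad g(\xi)=\frac{\xi}{(\xi-1)^2+\tau^2}.$$

This sum is negative, because

$$\frac1{g(\xi_1)}-\frac1{g(\xi_2)}=(\xi_2-\xi_1)\Big(\frac{1+\tau^2}{\xi_1\xi_2}-1\Big)>0.$$

Since $\arg w$ is harmonic near the slit, the distributional Laplacian of $W$ is nonpositive away from the tip. The tip is removable because $W$ is continuous.

*b) An argument bound.* Let $\varphi_n$ be the orthonormal polynomial of degree $n$ for $R$, and let $\varphi_n^*(z)=z^n\overline{\varphi_n(1/\bar z)}$. By the Christoffel–Darboux formula, $Y=Y_w$ is a nonzero multiple of $\varphi_n+e^{i\phi}\varphi_n^*$ for some real $\phi$.

We use the Szegő quadrature theorem [13]: such a polynomial has $n$ simple zeros on the unit circle, and these carry a positive measure $\nu$ whose Fourier coefficients of order at most $n-1$ agree with those of $R$. Put

$$M(z)=\int_{-\pi}^{\pi}\frac{e^{ix}+z}{e^{ix}-z}\Big(R\,\frac{dx}{2\pi}-d\nu\Big),\qquad G(z)=Y(z)\overline{Y(1/\bar z)}\,M(z).$$

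Then $M$ vanishes to order at least $n$ at $0$, and $\operatorname{Re}M<B$ in the disk. On the circle $\operatorname{Re}M=R$ almost everywhere.

The zero of $M$ cancels the pole of $\overline{Y(1/\bar z)}$ at the origin, and the zeros of $Y$ cancel the poles contributed by $\nu$. So $G\in H^2$, with boundary values $|Y|^2M$. Consequently

$$\operatorname{Re}G(e^{ix-\delta})=\langle|Y|^2R\rangle_\delta(x)>0, \tag{A3}$$

and $\arg G=\arg M$ almost everywhere on the circle.

The functions $\arg G-W(M)$ and $-\arg G-W(\bar M)$ are bounded and subharmonic. By (A1) their radial limits are nonpositive almost everywhere, so both are nonpositive in the disk.

Schwarz's lemma applied to $M/(2B-M)$ gives $|M|\le4B|z|^n$ when $|z|^n\le1/2$. Also $W(w)\le\pi\beta+C|w|$, and $|\arg G|<\pi/2$ everywhere. Hence

$$|\arg G(z)|\le\pi\beta+C|z|^n\qquad(|z|<1). \tag{A4}$$

*c) Radial growth.* Let $f(\xi)=\log G(e^{i\xi})$ on the upper half-plane. If $|\operatorname{Im}f|\le a$ on $\operatorname{Im}\xi>y'$, the Schwarz–Pick lemma gives $|f'(x+iy)|\le2a/(\pi(y-y'))$. For $y\ge1/n$ take $y'=\frac12\sqrt{y/n}$. By (A4),

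$$|f'(x+iy)|\le\frac{2\beta+C(ny)^{-1/2}}{y}.$$

Integration from $\delta$ to $\Delta$ yields

$$|G(e^{ix-\delta})|\le C(\Delta/\delta)^{2\beta}|G(e^{ix-\Delta})|.$$

If $n\Delta$ exceeds a constant depending on $B$, then (A4) and $\beta<1/2$ give $|G|\le C\operatorname{Re}G$ at $e^{ix-\Delta}$, and the lemma follows from (A3). Otherwise $\Delta/\delta$ is bounded, and the lemma follows from $\Lambda_\delta\le C\Lambda_\Delta$. Q.E.D.
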